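# EIGENVALUE-BY-EIGENVALUE ANALYSIS OF INEXACT CONSTRAINT PRECONDITIONING FOR SYMMETRIC SADDLE POINT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Schur complement in a constraint preconditioner is approximated, each zero eigenvalue of the approximation error leaves unit eigenvalues in the preconditioned matrix. We ask what is left by an eigenvalue of the error that is merely small, while the rest of the error may be large and indefinite. The scaled (1,1) block is assumed to be positive definite, with spectrum on one side of one. For a zero (2,2) block of order $m$ we prove a non-asymptotic square root law that assigns two eigenvalues of the preconditioned matrix to each eigenvalue of the error. The remainder is bounded on average and is at worst logarithmic in $m$, with a sharp constant. For a semidefinite (2,2) block, the worst-case distance from one is larger by the factor $\cot(\pi/4m)$, and a block of rank one attains this factor. Consequently, for fixed spectral bounds, a relative error eigenvalue $\epsilon$ forces an eigenvalue close to one if $\epsilon\ll 1/\log^2 m$ in the first case and if $\epsilon\ll 1/m^2$ in the second. In general neither order can be improved.

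**Key words.** saddle point matrices, constraint preconditioners, Jordan blocks, quadratic eigenvalue problems, nearly Hermitian matrices.

**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction

Mixed finite element methods and constrained optimization lead to linear systems with the real symmetric matrix

$$\mathcal A=\begin{bmatrix}A&B^\top\\ B&-C\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad C\in\mathbb R^{m\times m},\quad m\le n,$$

where $A>0$, $C\ge0$ and $H=BB^\top+C>0$. Following Sesana and Simoncini [18], we suppose that a preliminary scaling has placed the spectrum of $A$ in an interval $[\alpha_1,\alpha_2]$ with

$$0<\alpha_1\le\alpha_2<1\qquad\text{or}\qquad 1<\alpha_1\le\alpha_2. \tag{1.1}$$

These hypotheses hold throughout. Given a symmetric positive definite approximation $H_{\rm inex}$ of $H$, the inexact constraint preconditioner is

$$\mathcal P_{\rm inex}=\begin{bmatrix}I&0\\ B&I\end{bmatrix}\begin{bmatrix}I&0\\ 0&-H_{\rm inex}\end{bmatrix}\begin{bmatrix}I&B^\top\\ 0&I\end{bmatrix}=\begin{bmatrix}I&B^\top\\ B&E-C\end{bmatrix},\qquad E=H-H_{\rm inex}.$$

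For $C=0$ and $E=0$, the matrix $\mathcal A\mathcal P_{\rm inex}^{-1}$ has $m$ Jordan blocks of size two at the eigenvalue one. Their splitting as $\|E\|\to0$ is studied in [18] by means of Lidskii's theory [13]. It is also shown in [18, Theorem 3.3] that $k$ zero eigenvalues of $E$ preserve $2k$ unit eigenvalues, however large $E$ may be. This fact is used in [1] to support low-rank updates of the preconditioner.

In practice $E$ is not small, and its eigenvalues are rarely exactly zero. In [18, Example 4.3], a multigrid approximation with a large error but many small error eigenvalues perturbs the spectrum less than incomplete factorizations with a smaller error. This suggests the question addressed here: *does each small eigenvalue of $E$ keep eigenvalues of $\mathcal A\mathcal P_{\rm inex}^{-1}$ near one, regardless of the rest of $E$?* The estimates in [1], [3], [4], [14], [15], [19] do not decide this, since they enclose the spectrum as a whole by means of norms or extreme eigenvalues. We are not aware of earlier bounds for the individual eigenvalues that issue from these Jordan blocks outside the limit $\|E\|\to0$.

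Let $\epsilon_1\le\dots\le\epsilon_m$ be the moduli of the eigenvalues of $H^{-1}E$. Let $\delta_1\le\dots\le\delta_{n+m}$ be the distances from one of the eigenvalues of $\mathcal A\mathcal P_{\rm inex}^{-1}$. Set

$$\theta_1=\min_i|1-\alpha_i|,\qquad \theta_2=\max_i|1-\alpha_i|,\qquad \beta=\frac{\alpha_2-\alpha_1}{2\pi\theta_1\theta_2}.$$

With no restriction on the size or the inertia of $E$, we prove for every $k$ with $\epsilon_k>0$ that

$$\begin{aligned}
C\ge\gamma H,\ \gamma>0:&\qquad 1/\delta_k\ \ge\ \gamma/(2\epsilon_k)-O(1),\\
C=0:&\qquad 1/\delta_{2k}\ \ge\ (\theta_2\epsilon_k)^{-1/2}-\beta\log m-O(1),\\
C\ge0:&\qquad 1/\delta_k\ \ge\ \tan\!\big(\tfrac{\pi}{4m}\big)\,(\theta_2\epsilon_k)^{-1/2}-O(1).
\end{aligned}$$

The terms $O(1)$ are explicit and depend only on $\alpha_1,\alpha_2$ and, in the first line, on $\gamma$. The second line follows from a matching of the entire spectrum (Theorem 3.5), whose logarithmic remainder is sharp, including the constant $\beta$ (Theorem 4.1). The third line is sharp for $k=1$ and every $m$, up to the additive constant (Theorem 5.2). Thus a definite (2,2) block removes the dependence on the dimension, whereas a singular nonzero one can make it exponentially worse than for $C=0$.

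For $C=0$ we work with a quadratic eigenvalue problem of the type found in damped vibrations. For such problems, Veselić [20] gives inclusion regions and, in the overdamped case, bounds for individual eigenvalues. Markus and Matsaev [12] compare the eigenvalue counting functions of perturbed and unperturbed operators. The closest result is Kahan's theorem [10] that the eigenvalues of a Hermitian matrix move by at most a logarithmic multiple of the norm of an arbitrary perturbation; the optimal constant in the underlying inequality is due to Pokrzywa [16]. When $(E$ and $I-A)$ are definite with opposite signs, Kahan's theorem applied to a linearization gives a remainder $O(\log(n+m))$. Theorem 3.5 covers indefinite $E$, has the sharp constant, replaces the dimension by an inertia index of $E$, and bounds the distribution of all the remainders.

We write $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2i)$. The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are continued by zeros, and $\|X\|$, $\|X\|_F$, $\|X\|_{\rm tr}$ are the spectral, Frobenius and trace norms. The numbers of positive and negative eigenvalues of a Hermitian matrix are $n_+(\cdot)$ and $n_-(\cdot)$. Eigenvalues are counted with algebraic multiplicity. Standard inequalities for eigenvalues and singular values can be found in [5], [9].

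## 2. A change of spectral variable

Let $s=\operatorname{sign}(1-\alpha_1)$ and

$$w=\omega(\lambda)=\frac{s\lambda}{1-\lambda},\qquad\text{so that}\qquad \frac1{|\lambda-1|}=|w+s|. \tag{2.1}$$

The function $\omega$ maps $[\alpha_1,\alpha_2]$ onto an interval $[d_1,d_2]\subset(0,\infty)$, and $\beta=(d_2-d_1)/(2\pi)$. Put

$$D=\omega(A),\qquad F=B\,|I-A|^{-1/2},\qquad E_s=sE,$$

and let $\mu_1,\dots,\mu_n\in[d_1,d_2]$ be the eigenvalues of $D$. Note that $BB^\top/\theta_2\le FF^\top\le BB^\top/\theta_1$.

Assume for the moment that $E$ is nonsingular. Since $\mathcal P_{\rm inex}-\mathcal A=\operatorname{diag}(I-A,E)$, one is not an eigenvalue of $\mathcal A\mathcal P_{\rm inex}^{-1}$, and

$$\mathcal A-\lambda\mathcal P_{\rm inex}=(1-\lambda)\big(\mathcal A-w\operatorname{diag}(|I-A|,E_s)\big).$$

Hence the images $w_1,\dots,w_{n+m}$ of the eigenvalues under $\omega$ are the zeros of the determinant of

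$$\mathcal T(w)=\begin{bmatrix}D-wI&F^\top\\ F&-C-wE_s\end{bmatrix}. \tag{2.2}$$

They are nonzero, because $\mathcal A$ is nonsingular. Eliminating the first block and normalizing at $w=\infty$ gives

$$\frac{\det(\Phi(w)-E_s)}{\det(-E_s)}=\frac{\prod_{j=1}^{n+m}(1-w_j/w)}{\prod_{j=1}^n(1-\mu_j/w)},\qquad \Phi(w)=-\frac Cw+F\big(w(wI-D)\big)^{-1}F^\top. \tag{2.3}$$

We shall repeatedly use the following *inertia principle*. Let $G(t)$ be Hermitian and analytic on a real interval, and nonsingular at its ends. Then the number of zeros of $\det G$ in the interval is at least the absolute difference of the values of $n_-(G)$ at the ends. Equality holds if $G'$ is definite throughout. This follows from Rellich's analytic parametrization of the eigenvalues of $G(t)$. The resulting counts are understood to hold outside a finite set of parameter values.

LEMMA 2.1. *Let $E$ be nonsingular.*

(i) *Every nonreal $w_j$ has $\operatorname{Re}w_j>0$. If $C=0$, it also has $\operatorname{Re}w_j\le d_2/2$.*

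(ii) *For $v>0$, the number of real $w_j<-v$ equals $n_+(E_s)-n_+(E_s-\Phi(-v))$.*

(iii) *For $t>0$, at most $2m+\#\{j:\mu_j>t\}$ of the $w_j$ lie outside $(-\infty,t]$.*

*Proof.* Let $\operatorname{Im}w>0$. Then $\operatorname{Im}(-1/w)>0$, and for real $\mu$ the imaginary part of $1/(w(w-\mu))$ has the sign of $\mu-2\operatorname{Re}w$. Since $C+FF^\top>0$, the matrix $\operatorname{Im}\Phi(w)$ is definite when $\operatorname{Re}w\le0$. It is also definite when $C=0$ and $\operatorname{Re}w>d_2/2$. In both cases $\Phi(w)-E_s$ is nonsingular, which proves (i).

The matrix $\Phi(-v)$ has a negative definite derivative in $v>0$ and tends to zero as $v\to\infty$. The inertia principle gives (ii).

Finally, the leading block of (2.2) shows that $n_-(\mathcal T(0))\le m$ and $n_-(\mathcal T(t))\ge\#\{j:\mu_j<t\}$. Thus at least $\#\{j:\mu_j<t\}-m$ of the $n+m$ zeros lie in $(0,t)$, and (iii) follows. □

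## 3. Case $C=0$. Matching of the eigenvalues

For $C=0$ the matrix $B$ has full row rank, and $B(I-A)^{-1}B^\top=sFF^\top$ is definite. The natural measures of the error are the real numbers

$$\xi_1,\dots,\xi_m:\quad\text{the eigenvalues of }\big(B(I-A)^{-1}B^\top\big)^{-1}E. \tag{3.1}$$

Let $p=n_+(E_s)$ of them be positive and $q=n_-(E_s)$ negative. Up to Theorem 3.5 we assume that $E$ is nonsingular, so that $p+q=m$. Eliminating the second block of (2.2) yields

$$\det L(w)=w^{n-m}\prod_{j=1}^{n+m}(w-w_j),\qquad L(w)=w^2I-wD-K,\qquad K=F^\top E_s^{-1}F. \tag{3.2}$$

The nonzero eigenvalues of $K$ are the numbers $1/\xi_j$. We write them as $\tau_j^2$ and $-\nu_j^2$, with $\tau_1\ge\dots\ge\tau_p>0$ and $\nu_1\ge\dots\ge\nu_q>0$, and we set $\nu_j=0$ for $j>q$. We first locate the real eigenvalues.

PROPOSITION 3.1. *The numbers $w_1,\dots,w_{n+m}$ can be divided into:*

- *$p$ real pairs, the members of the $j$th pair lying within $d_2$ of $\tau_j$ and $-\tau_j$, respectively;*
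- *$n-m$ points of $[d_1,d_2]$;*
- *$q$ pairs with real parts in $(0,d_2]$ and imaginary parts $\pm y_j$, where $y_1\ge\dots\ge y_q\ge0$.*

*Proof.* For $t>0$, the matrix $L(-t)$ has a positive definite derivative in $t$, and

$$t^2I-K\le L(-t)\le(t+d_2)^2I-K.$$

The number of real $w_j<-t$ is therefore $n_-(L(-t))$. It lies between $\#\{j:\tau_j>t+d_2\}$ and $\#\{j:\tau_j>t\}$, and it equals $p$ for small $t$. Hence exactly $p$ of the $w_j$ are negative, and the $j$th from the left lies in $[-\tau_j,-\tau_j+d_2]$.

For $0<t<d_1$, the matrix $L(t)$ is negative definite on an $(n-q)$-dimensional subspace on which $K\ge0$. So at least $n-q=p+(n-m)$ of the $w_j$ lie in $[d_1,\infty)$. For $t>d_2$ we have $L'(t)>0$ and

$$(t-d_2)^2I-K\le L(t)\le t^2I-K,$$

so the number of real $w_j>t$ lies between $\#\{j:\tau_j>t\}$ and $\#\{j:\tau_j>t-d_2\}$. For $j\le p$, the $j$th largest positive zero is thus at most $\tau_j+d_2$, and it is at least $\tau_j$ if $\tau_j>d_2$. In either case it is within $d_2$ of $\tau_j$.

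All further positive zeros are at most $d_2$, and the next $n-m$ of them lie in $[d_1,d_2]$. The remaining $2q$ zeros form a set closed under conjugation, and Lemma 2.1(i) completes the proof. □

The main task is to compare $y_j$ with $\nu_j$. The first tool is a form of the Krein–Langer factorization [11].

LEMMA 3.2. *There are complex $n\times n$ matrices $Z$ and $R=R^*\ge0$ such that*

$$Z+Z^*=D,\qquad RZ=Z^*R,\qquad K=R^2-Z^*Z. \tag{3.3}$$

*The subspace $\ker R$ is invariant under $Z$. The nonreal eigenvalues of $Z|_{\ker R}$ are exactly the $w_j$ in the open upper half-plane, with their multiplicities.*

*Proof.* Consider

$$\mathcal L=\begin{bmatrix}0&I\\ K&D\end{bmatrix},\qquad \mathcal J=\begin{bmatrix}-D&I\\ I&0\end{bmatrix},\qquad \mathcal J\mathcal L=\begin{bmatrix}K&0\\ 0&I\end{bmatrix}.$$

The companion matrix $\mathcal L$ is $\mathcal J$-selfadjoint, and $n_+(\mathcal J)=n$. By Pontryagin's theorem [8, Section 5.12], there is an $n$-dimensional, $\mathcal J$-nonnegative, $\mathcal L$-invariant subspace $\mathcal N$ on which the spectrum of $\mathcal L$ lies in the closed upper half-plane. The spectral subspace $\mathcal R$ of the open upper half-plane is $\mathcal J$-orthogonal to $\mathcal N+\mathcal R$. This sum is therefore nonnegative, and $\mathcal R\subset\mathcal N$ by maximality.

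A vector $z=[0;v]\in\mathcal N$ is $\mathcal J$-neutral, and hence $\mathcal J$-orthogonal to $\mathcal N$. This gives $\|v\|^2=z^*\mathcal J\mathcal Lz=0$. Thus $\mathcal N$ is the range of some $[I;X]$, and $\mathcal L[I;X]=[I;X]X$. Restricting the forms $\mathcal J$ and $\mathcal J\mathcal L$ to $\mathcal N$, we find

$$2R:=X+X^*-D\ge0,\qquad 2RX=K+X^*X.$$

In particular $RX$ is Hermitian, and $Z=X-R$ satisfies (3.3).

We now observe that

(∗) if $R\ge0$ and $RX$ is Hermitian, then $\ker R$ is $X$-invariant and carries all nonreal eigenvalues of $X$.

Indeed, invariance follows from $RX=X^*R$, and the map induced on the quotient is selfadjoint for the inner product defined by $R$. Since $X=Z$ on $\ker R$, the lemma follows. □

The second tool is a version of the Kahan–Pokrzywa inequality in which the dimension is replaced by the number of large singular values. The duality with triangular matrices and the use of determinants go back to Gohberg and Krein [7]. The doubling step is borrowed from the theory of weak-$L^\infty$ [2].

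LEMMA 3.3. *Let $N$ be upper triangular with real diagonal, and let $\|\operatorname{Re}N-cI\|\le a$ for some real $c$. Put $W=\operatorname{Im}N$. Then, for integers $1\le\ell\le k$,*

$$\frac1\ell\sum_{j=1}^\ell\sigma_j(W)\le\sigma_{k+1}(W)+\frac{2a}\pi\Big(\log\frac k\ell+15\Big).$$

*Proof.* We may take $c=0$. Let $\eta=2a/\pi$, and let $f_\ell$ be the mean of the $\ell$ largest eigenvalues of the positive part of $W$, continued by zeros. Then

$$f_\ell=\max\{\operatorname{tr}(WS):\ 0\le S\le I/\ell,\ \operatorname{tr}S\le1\}.$$

We claim that

$$f_\ell\le f_t+\eta\big(\log(t/\ell)+4\big)\qquad\text{for all integers }t\ge\ell. \tag{3.4}$$

Take a maximizer $S$, and let $X$ be the upper triangular matrix with real diagonal and $\operatorname{Re}X=S$. For $x>0$,

$$I+x^2X^*X\le(I+xX)^*(I+xX). \tag{3.5}$$

Moreover, $\det(I+xX)=\prod_j(1+xS_{jj})\le e^x$ and $\|X\|_F^2\le2\|S\|_F^2\le2/\ell$. Therefore

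$$\psi(x):=\log\det(I+x^2X^*X)\le\min\{2x,\ 2x^2/\ell\}. \tag{3.6}$$

Split $X=G+U$, where

$$G=X(I+tX)^{-1}=t^{-1}\big(I-(I+tX)^{-1}\big),\qquad U=tXG.$$

The matrix $(I+tX)^{-1}$ is a contraction with positive real part, so $0\le\operatorname{Re}G\le I/t$. Also $\operatorname{tr}G=\sum_jS_{jj}/(1+tS_{jj})\le1$. Hence $\operatorname{tr}(W\operatorname{Re}G)\le f_t$. Both $N$ and $U$ are upper triangular with real diagonal, so $\operatorname{tr}(NU)$ is real. This means that

$$\operatorname{tr}(W\operatorname{Re}U)=-\operatorname{tr}(\operatorname{Re}N\,\operatorname{Im}U)\le a\|U\|_{\rm tr}.$$

We have shown that $f_\ell\le f_t+a\|U\|_{\rm tr}$.

By (3.5), $GG^*\le X(I+t^2X^*X)^{-1}X^*$. With $u_j=t\sigma_j(X)$ we obtain

$$\|U\|_{\rm tr}\le t\sum_j\sigma_j(X)\sigma_j(G)\le\frac1t\sum_j\frac{u_j^2}{\sqrt{1+u_j^2}}.$$

The function $\phi+\sin\phi\cos\phi-\frac\pi2\sin\phi$ vanishes at $0$ and $\pi/2$, and its derivative is $\cos\phi\,(2\cos\phi-\pi/2)$. It is thus nonnegative on $[0,\pi/2]$. Setting $u=\tan\phi$, we get

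$$\frac{u^2}{\sqrt{1+u^2}}\le\frac2\pi\Big(u\arctan u+\frac{u^2}{1+u^2}\Big)\le\frac1\pi\int_0^1\frac{\log(1+x^2u^2)}{x^2}\,dx+\frac3\pi\log(1+u^2).$$

For the last step, note that the integral equals $2u\arctan u-\log(1+u^2)$ and that $u^2/(1+u^2)\le\log(1+u^2)$. Summing over $j$ and using (3.6),

$$\|U\|_{\rm tr}\le\frac1\pi\int_0^t\frac{\psi(x)}{x^2}\,dx+\frac{3\psi(t)}{\pi t}\le\frac2\pi\Big(\log\frac t\ell+4\Big).$$

This proves (3.4).

Let $b=\sigma_{k+1}(W)$. Since $f_{2k}\le(f_k+b)/2$, inequality (3.4) for the pair $(k,2k)$ gives $f_k\le b+\eta(8+2\log2)$. A second application yields

$$f_\ell\le b+\eta\big(\log(k/\ell)+12+2\log2\big).$$

The same bound holds for $-N$. Suppose that $\ell_+$ of the $\ell$ largest singular values of $W$ come from nonnegative eigenvalues and $\ell_-$ from negative ones. By concavity, $\sum_\pm\ell_\pm\log(k/\ell_\pm)\le\ell\log(2k/\ell)$. Since $12+3\log2<15$, the result follows. □

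PROPOSITION 3.4. *For $1\le\ell\le q$, the mean of the $\ell$ largest among $|y_1-\nu_1|,\dots,|y_q-\nu_q|$ is at most $\beta\log(q/\ell)+7d_2$.*

*Proof.* Write $d=d_2$. Choose an orthonormal basis in which the matrix $R$ of Lemma 3.2 is $\operatorname{diag}(R_1,R_2)$, with $0\le R_1\le dI$ and $R_2>dI$; either block may be void. Partition $Z$ and $D$ accordingly. From (3.3) we have $RZ+ZR=DR$. With $Y=Z_{22}R_2^{-1}$, this gives

$$R_2Z_{21}+Z_{21}R_1=D_{21}R_1,\qquad R_2Y+YR_2=D_{22}.$$

Hence $Z_{21}=\int_0^\infty e^{-tR_2}D_{21}R_1e^{-tR_1}\,dt$, and similarly for $Y$. Because $\|D_{21}\|\le\|D-\frac d2I\|\le d/2$, we obtain

$$\|Z_{21}\|\le d/2,\qquad \|Z_{12}\|=\|D_{12}-Z_{21}^*\|\le d,\qquad \|Y\|\le1/2.$$

For $x=[x_1;x_2]$ we have $-x^*Kx=\|Zx\|^2-\|Rx\|^2$, and

$$\|Z_{21}x_1+YR_2x_2\|^2\le\tfrac12d^2\|x_1\|^2+\tfrac12\|R_2x_2\|^2.$$

It follows that

$$-x^*Kx\le\|[Z_{11},Z_{12}]x\|^2+\tfrac12d^2\|x\|^2.$$

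For $x_2=0$ we also have $-x^*Kx\ge\|Z_{11}x_1\|^2-d^2\|x_1\|^2$. By the minimax principle, $\nu_j^2\le(\sigma_j(Z_{11})+d)^2+d^2/2$ and $\sigma_j(Z_{11})^2\le\nu_j^2+d^2$. Thus

$$\nu_j-\tfrac32d\le\sigma_j(Z_{11})\le\nu_j+d\qquad\text{for all }j. \tag{3.7}$$

The matrix $R_1Z_{11}$ is Hermitian, and $Z_{11}$ agrees with $Z$ on $\ker R_1=\ker R$. By (∗) and Lemma 3.2, the nonreal eigenvalues of $Z_{11}$ are the $w_j$ in the open upper half-plane. In a Schur basis we can therefore write $Z_{11}=N+i\Lambda$. Here $N$ is upper triangular with real diagonal, and $\Lambda$ is the real diagonal matrix whose nonzero entries are the positive $y_j$.

The matrix $\operatorname{Re}N=\operatorname{Re}Z_{11}=D_{11}/2$ has spectrum in $[d_1/2,d_2/2]$, and $\operatorname{Im}Z_{11}=\Lambda+W$ with $W=\operatorname{Im}N$. From (3.7) and $\operatorname{rank}\Lambda\le q$ we deduce

$$|\sigma_j(\Lambda+W)-\nu_j|\le2d,\qquad \sigma_{2q+1}(W)\le\sigma_{q+1}(\Lambda+W)\le\tfrac32d.$$

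Apply Lemma 3.3 with $k=2q$ and $a=(d_2-d_1)/4$, so that $2a/\pi=\beta$. Since $16\beta<3d$,

$$\frac1\ell\sum_{j\le\ell}\sigma_j(W)\le\beta\log\frac q\ell+\frac92d.$$

By Mirsky's theorem [5], the sum of the $\ell$ largest among the numbers $|\sigma_j(\Lambda+W)-\sigma_j(\Lambda)|$ is at most $\sum_{j\le\ell}\sigma_j(W)$. As $\sigma_j(\Lambda)=y_j$ for $j\le q$, the assertion follows. □

We can now describe the whole spectrum. The matrix $E$ is no longer required to be nonsingular.

THEOREM 3.5. *Assume (1.1) and $C=0$, and let $q$ of the numbers $\xi_j$ in (3.1) be negative. The spectrum of $\mathcal A\mathcal P_{\rm inex}^{-1}$ can be divided into $n-m$ points of $[\alpha_1,\alpha_2]$ and $m$ pairs $\lambda_j^\pm$, such that $\lambda_j^\pm=1$ if and only if $\xi_j=0$. For $\xi_j\ne0$, the remainders*

$$e_j=\max_\pm\left|\frac{\lambda_j^\pm}{\lambda_j^\pm-1}\mp\xi_j^{-1/2}\right|$$

*satisfy the following bounds.*

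(i) *If $\xi_j>0$, then $\lambda_j^\pm$ are real and $e_j\le d_2$.*

(ii) *For $1\le\ell\le q$, the mean of the $\ell$ largest $e_j$ with $\xi_j<0$ is at most*

$$\beta\log(q/\ell)+8d_2.$$

*Proof.* Since $\lambda/(\lambda-1)=-s\,\omega(\lambda)$, for nonsingular $E$ the result follows from Propositions 3.1 and 3.4.

If $E$ is singular, diagonalize $E$ and $B(I-A)^{-1}B^\top$ by a congruence, and change $E$ so that each zero $\xi_j$ becomes $\eta>0$ and the other $\xi_j$ stay fixed. This does not alter $q$, and $H_{\rm inex}$ remains positive definite for small $\eta$. Let $\eta\to0$ along a sequence on which the labeled eigenvalues converge. By (i), the pairs belonging to $\eta$ tend to one. For all other eigenvalues $\omega(\lambda)$ stays bounded, so the limits differ from one and the inequalities persist. □

The choice $\ell=q$ shows that the average remainder is at most $8d_2$, in any dimension. More precisely, for $t\ge0$ at most $qe^{-t}$ remainders exceed $\beta t+8d_2$. In the original variable the theorem reads as follows.

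COROLLARY 3.6. *Under the hypotheses of Theorem 3.5, let $\Gamma=\beta\log\max\{q,1\}+8d_2+1$. Every $\xi_j$ with $|\xi_j|\le(2\Gamma)^{-2}$ satisfies*

$$\big|\lambda_j^\pm-(1\pm\xi_j^{1/2})\big|\le2\Gamma|\xi_j|. \tag{3.8}$$

*Moreover, for every $k$ with $\epsilon_k>0$,*

$$(\theta_2\epsilon_k)^{-1/2}-\Gamma\ \le\ 1/\delta_{2k}\ \le\ 1/\delta_{2k-1}\ \le\ (\theta_1\epsilon_k)^{-1/2}+\Gamma.$$

*Proof.* For $\xi_j\neq0$ we have $1/(\lambda_j^\pm-1)=\pm\xi_j^{-1/2}+\zeta$ with $|\zeta|\le\Gamma$, and inversion gives (3.8). Since $H/\theta_2\le FF^\top\le H/\theta_1$, Ostrowski's theorem [9, Theorem 4.5.9] places the $k$th smallest $|\xi_j|$ in $[\theta_1\epsilon_k,\theta_2\epsilon_k]$. The $n-m$ unpaired eigenvalues satisfy $1/|\lambda-1|\le d_2+1\le\Gamma$. Counting the pairs gives the second assertion. □

The remainder in (3.8) involves the single number $\xi_j$ rather than $\|E\|$, and the multiplicity statement in [18, Theorem 3.3] is the limiting case $\xi_j=0$. If $q=0$, for instance if $A<I$ and $H_{\rm inex}\le H$, the spectrum is real and the bounds do not depend on the dimension.

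## 4. Case $C=0$. Sharpness and examples

The bound in Theorem 3.5(ii) is optimal for all $\ell$ at once, apart from the additive constant. The construction uses a triangular Toeplitz matrix of the kind employed by Kahan [10].

THEOREM 4.1. *Let $\alpha_1,\alpha_2$ satisfy (1.1), let $y>\beta+\theta_1^{-1/2}$, and define $\lambda_0$ by $\omega(\lambda_0)=w_0:=(d_1+d_2)/4+iy$. For every even $m$ there is a real problem with $n=m=q$ and $C=0$ such that:*

- *the only eigenvalues of $\mathcal A\mathcal P_{\rm inex}^{-1}$ are $\lambda_0$ and $\bar\lambda_0$;*
- *for $1\le\ell\le m$, the mean of the $\ell$ largest $|\xi_j|^{-1/2}$ is at least $y+\beta(\log(m/\ell)-2)$.*

*In particular, under any labeling, the mean of the $\ell$ largest $e_j$ is at least $\beta(\log(q/\ell)-2)$.*

*Proof.* Let $h=m/2$, and let $N$ be the strictly upper triangular $h\times h$ matrix with $N_{jk}=1/(k-j)$ for $k>j$. It is a Toeplitz matrix with symbol $-\log(1-e^{i\phi})$, so $\operatorname{Re}N\ge-(\log2)I$ and $\|\operatorname{Im}N\|\le\pi/2$. Set

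$$Z=w_0I+i\beta N,\qquad D_0=Z+Z^*,\qquad K_0=-Z^*Z.$$

The spectrum of $D_0$ lies in $[d_1,d_2]$. Also $\operatorname{Im}Z>\theta_1^{-1/2}I$, which implies $\|K_0^{-1}\|<\theta_1$. Furthermore,

$$w^2I-wD_0-K_0=(wI-Z^*)(wI-Z).$$

Let $D$ and $K$ be the real symmetric matrices of order $m$ that represent $D_0$ and $K_0$ on $\mathbb C^h\cong\mathbb R^m$. They are simultaneously unitarily similar to $D_0\oplus\bar D_0$ and $K_0\oplus\bar K_0$. Take

$$A=\omega^{-1}(D),\qquad B=|I-A|^{1/2},\qquad E=sK^{-1}.$$

Then $F=I$ and $H\ge\theta_1I$, so $H_{\rm inex}=H-E>0$. By (3.2), every $w_j$ equals $w_0$ or $\bar w_0$. The numbers $|\xi_j|^{-1/2}$ are the singular values of $Z$, each taken twice.

Let $r=\lceil\ell/2\rceil$ and $b=\lfloor h/r\rfloor$. Take the normalized indicator vectors of $r$ disjoint sets of $b$ consecutive indices. Each such vector $u$ satisfies

$$u^*Nu=\sum_{j=1}^b\frac1j-1\ge\log\frac hr-1\ge\log\frac m\ell-2.$$

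By Ky Fan's inequality, the mean of the $r$ largest singular values of $Z$ is at least $y+\beta(\log(m/\ell)-2)$. This proves the second assertion. The last one follows from $e_j\ge|\xi_j|^{-1/2}-y$. □

Fix $\alpha_1<\alpha_2$ and consider a sequence of problems. By Theorem 3.5, two eigenvalues tend to one as soon as

$$\max_j|\xi_j|^{-1/2}-\beta\log m\to+\infty.$$

By Theorem 4.1, no constant lower bound on this difference is sufficient. In that family $\epsilon_1=O(1/\log^2m)$ tends to zero while the eigenvalues do not move at all. The conclusion of [18, Theorem 3.3] is therefore not stable uniformly in the dimension.

EXAMPLE 4.2. For the data of [18, Example 4.1], the matrix in (3.1) is similar to

$$-\begin{bmatrix}1&1\\1&3\end{bmatrix}\begin{bmatrix}0.01&0\\0&0.005\end{bmatrix},$$

whose eigenvalues are $\xi_1=-0.02$ and $\xi_2=-0.005$. The square root law predicts $1\pm0.1414i$ and $1\pm0.0707i$. The eigenvalues listed in [18, Table 4.1] are $0.99495\pm0.14204i$ and $1.0051\pm0.071435i$.

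The values $\xi^{1/2}=0.11120$ and $0.11097i$ reported there are different from ours. In that version of [18], Lidskii's formula is stated with the second block column of the matrix $\mathcal Y$ of the Weyr decomposition, whereas the left eigenvectors form the third. With the third block column, the formula agrees with (3.1) to first order in $E$.

## 5. The case of nonzero (2,2) block

For general $C\ge0$, a small eigenvalue of the error still retains an eigenvalue near one, but the dimension now enters as a factor. The proof evaluates the argument of (2.3) on the imaginary axis through an integral of inertia indices, a device known from the theory of the spectral shift function [17].

THEOREM 5.1. *Assume (1.1) and $C\ge0$, and let $1\le k\le m$. If $\epsilon_k=0$, then $\delta_k=0$. Otherwise*

$$\frac1{\delta_k}\ \ge\ \frac{\tan(\pi/4m)}{\sqrt{\theta_2\epsilon_k}}-\Big(d_2+1+\frac1{\theta_2}\Big). \tag{5.1}$$

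*Proof.* Both $\delta_k$ and $\epsilon_k$ are continuous in $H_{\rm inex}$, so it suffices to prove (5.1) for nonsingular $E$. Fix $\epsilon>\epsilon_k$. Let $k_+$ and $k_-$ be the numbers of eigenvalues of $H^{-1}E_s$ in $(0,\epsilon)$ and $(-\epsilon,0)$, so that $k_++k_-\ge k$. Put

$$y=(\theta_2\epsilon)^{-1/2}-d_2,\qquad \rho=y\tan(\pi/4m)-1/\theta_2.$$

By (2.1), it is enough to find $k$ of the $w_j$ with $|w_j|>\rho$, and then let $\epsilon\downarrow\epsilon_k$. We may assume that $\rho>0$. Then $\rho<y$, and

$$\epsilon y\le\frac1{\theta_2y}<1,\qquad \frac{FF^\top}{(y+d_2)^2}\ge\epsilon BB^\top. \tag{5.2}$$

For $\rho<v\le y$, (5.2) gives $\Phi(-v)\ge\epsilon H$. By Lemma 2.1(ii), at least $k_+$ of the $w_j$ are real and less than $-\rho$. Let $r$ be the number of $w_j$ with $\operatorname{Re}w_j>0$ and $|w_j|>\rho$. It remains to show that $r\ge k_-$.

We have $\Phi(iy)=-P+iQ$, where

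$$P=F(y^2I+D^2)^{-1}F^\top\ge0,\qquad Q=\frac1y\Big(C+FD(y^2I+D^2)^{-1}F^\top\Big)>0.$$

If $\zeta_j$ are the eigenvalues of $-Q^{-1}(E_s+P)$, then $\det(\Phi(iy)-E_s)=\det Q\prod_j(\zeta_j+i)$. Moreover,

$$\operatorname{Arg}(\zeta_j+i)=\int_{\zeta_j}^\infty\frac{dt}{1+t^2},\qquad \#\{j:\zeta_j<t\}=n_+(E_s+P+tQ).$$

Taking arguments in (2.3) therefore gives

$$\int_{-\infty}^\infty\frac{n_+(E_s+P+tQ)-n_+(E_s)}{1+t^2}\,dt=\sum_{j=1}^{n+m}\operatorname{Arg}\Big(1+\frac{iw_j}y\Big)-\sum_{j=1}^n\arctan\frac{\mu_j}y. \tag{5.3}$$

No multiple of $2\pi$ occurs. Indeed, no $w_j$ is purely imaginary by Lemma 2.1(i), so both sides are continuous functions of $y>0$, and both vanish as $y\to\infty$.

We bound the left side of (5.3) from below. For $t>0$ the numerator is nonnegative. For $t\ge\epsilon y$ it is at least $k_-$, because then $P+tQ\ge\epsilon H$ by (5.2). For $t<0$ put $v=y/|t|$. The scalar inequality

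$$\frac{\mu-v}{y^2+\mu^2}\le\frac1{\mu+v}$$

gives $P+tQ\ge-\Phi(-v)$. By Lemma 2.1(ii), the numerator is then at least $-\#\{j:w_j<-y/|t|\}$. The integral of this lower bound over $t<0$ is $-\sum_{w_j<0}\arctan(|w_j|/y)$, which is exactly the contribution of the negative $w_j$ to the right side of (5.3). Cancelling it, we obtain

$$\sum_{\operatorname{Re}w_j>0}\operatorname{Arg}\Big(1+\frac{iw_j}y\Big)-\sum_{j=1}^n\arctan\frac{\mu_j}y\ \ge\ k_-\Big(\frac\pi2-\epsilon y\Big)\ \ge\ \frac\pi2k_--\frac m{\theta_2y}. \tag{5.4}$$

We next bound the left side of (5.4) from above. A real $w_j>0$ contributes $\arctan(w_j/y)<\pi/2$. A conjugate pair contributes the argument of $1-|w_j|^2/y^2+2i\operatorname{Re}w_j/y$. This is less than $\pi$, and it is at most $2\arctan(|w_j|/y)$ if $|w_j|<y$. Hence the first sum in (5.4) is at most

$$\frac\pi2r+\int_0^\rho\#\{j:\operatorname{Re}w_j>0,\ |w_j|>t\}\,\frac{y\,dt}{y^2+t^2}.$$

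By Lemma 2.1(iii), the left side of (5.4) is therefore at most $\frac\pi2r+2m\arctan(\rho/y)$. The derivative of $\arctan$ exceeds $1/2$ on $[0,1)$, so

$$2m\arctan\frac\rho y<\frac\pi2-\frac m{\theta_2y}.$$

Comparison with (5.4) gives $k_-<r+1$, as required. □

The factor $\tan(\pi/4m)$ cannot be improved, even for a scalar (1,1) block and a (2,2) block of rank one.

THEOREM 5.2. *Let $m\ge1$, $\alpha>0$, $\alpha\ne1$, $\theta=|1-\alpha|$ and $d=\alpha/\theta$. Let $X$ be the $m\times m$ upper triangular matrix with entries $1$ on the diagonal and $2$ above it, and let $\mathbf 1$ be the vector of all ones. For $\tau>0$ set*

$$Z=\tau X-\tfrac d2I,\qquad A=\alpha I,\qquad B=\sqrt\theta\,Z^\top,\qquad C=2\tau\mathbf 1\mathbf 1^\top,\qquad H_{\rm inex}=H+sI.$$

*Then $H>0$. Moreover, $H_{\rm inex}>0$ for all $\tau$ if $\alpha<1$, and for all large $\tau$ if $\alpha>1$. For these $\tau$, the matrix $\mathcal A\mathcal P_{\rm inex}^{-1}$ has the single eigenvalue $\omega^{-1}(\tau+d/2)$, and*

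$$\frac1{\delta_1}\le\frac{\tan(\pi/4m)}{\sqrt{\theta\epsilon_1}}+d+1.$$

*Proof.* We have $Z+Z^\top=C-dI$, so $Zx=0$ and $Cx=0$ imply $x=0$. Thus $H=\theta Z^\top Z+C>0$. Since $X$ is nonsingular, $H>I$ for large $\tau$.

Here $F=Z^\top$ and $E_s=-I$. With $u=w-d$,

$$\det\mathcal T(w)=\pm\det\big(u^2I-u(Z+Z^\top)+Z^\top Z\big)=\pm\det\big((uI-Z^\top)(uI-Z)\big)=\pm\big(w-\tau-\tfrac d2\big)^{2m}.$$

Hence $1/\delta_1\le\tau+d/2+1$.

Next, for real $y$,

$$\det\big(X^\top X-y^2I-iy(X+X^\top)\big)=\det\big((X^\top-iyI)(X-iyI)\big)=(1-iy)^{2m}.$$

As $X+X^\top$ has rank one, taking real parts gives $\det(X^\top X-y^2I)=\operatorname{Re}(1-iy)^{2m}$. This vanishes at $y=\cot(\pi/4m)$, so $\|X\|\ge\cot(\pi/4m)$. Finally $\epsilon_1=1/\|H\|$, and therefore

$$(\theta\epsilon_1)^{-1/2}\ge\|Z\|\ge\tau\cot(\pi/4m)-d/2.$$

Eliminating $\tau$ completes the proof. □

EXAMPLE 5.3. Take $\alpha=\tau=1/2$. Then $A=I/2$, the matrix $\sqrt2\,B$ is strictly lower triangular with all entries below the diagonal equal to one, $C=\mathbf 1\mathbf 1^\top$, and $H_{\rm inex}=H+I$. For $m\ge2$ we have $\|Z\|\ge(m-1)/2$, and hence $\epsilon_1\le8/(m-1)^2$. Nevertheless, all $2m$ eigenvalues of $\mathcal A\mathcal P_{\rm inex}^{-1}$ equal $1/2$.

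Here the ranges of $BB^\top$ and $C$ are complementary. In this situation the Jordan blocks of the exactly preconditioned matrix are of the same kind as for $C=0$ [18, Section 5], but by Corollary 3.6 the behavior above cannot occur for $C=0$ and large $m$.

The loss of the factor $m$ does not occur when $C$ is uniformly definite. The exactly preconditioned matrix then has a semisimple unit eigenvalue (cf. [6], [18]), and the law is linear.

PROPOSITION 5.4. *Assume (1.1) and $C\ge\gamma H$ with $\gamma>0$. For every $k$ with $\epsilon_k>0$,*

$$\frac1{\delta_k}\ge\frac\gamma{2\epsilon_k}-\Big(d_2+1+\frac2{\gamma\theta_1}\Big).$$

*Proof.* Again we may take $E$ nonsingular. Define $\epsilon$ and $k_\pm$ as in the proof of Theorem 5.1, and let $v=\gamma/(2\epsilon)$. We may assume that $v>d_2+2/(\gamma\theta_1)$, since otherwise the bound with $\epsilon$ in place of $\epsilon_k$ is trivial. Then

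$$\Phi(-v)\ge\frac Cv\ge\epsilon H,\qquad -\Phi(v)\ge\frac1v\Big(\gamma-\frac1{\theta_1(v-d_2)}\Big)H\ge\epsilon H.$$

The inertia principle, applied to $E_s-\Phi(w)$, gives at least $k_+$ of the $w_j$ in $(-\infty,-v)$ and at least $k_-$ in $(v,\infty)$. Thus $1/\delta_k\ge v-1$, and we let $\epsilon\downarrow\epsilon_k$. □

## 6. Conclusions

Under the scaling (1.1), the eigenvalues of the Schur complement error act individually on the spectrum of the preconditioned matrix, with a loss that depends on the (2,2) block. For $C=0$, each of them governs a pair of eigenvalues through a square root law whose remainder is bounded on average and at worst logarithmic in the dimension. This supports judging an approximation of $H$ by the number of its small error eigenvalues, and not only by the norm of the error. For singular $C\ne0$ the same criterion can be misleading, unless these eigenvalues are small compared with $1/m^2$.

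The results concern eigenvalues only, and do not by themselves bound the residuals of Krylov subspace methods. The additive constants have not been optimized, and the case of indefinite $A-I$ is not covered.
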